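# Node Regression Below the Bulk in Latent Position Models

Claude

*Autonomous unpublished manuscript*

**Résumé** – Dans un modèle à positions latentes, le bruit des arêtes affecte à la fois le graphe d'apprentissage et les arêtes du nœud à prédire. Nous déterminons le risque minimax lorsque ces deux bruits ont des niveaux distincts. Le bruit d'apprentissage suffit à interdire les taux rapides, mais la limite de résolution se situe sous le bord du spectre de bruit, à un facteur logarithmique près que nous calculons.

**Abstract** – In a Latent Position Model, edge noise corrupts two objects: the training graph, and the edges of the node whose label is wanted. Gjorgjevski, Keriven, Barthelmé and De Castro analysed ridge regression with an exact training matrix and noisy test edges. They also suggested that the small eigenvalues of the kernel are lost in the bulk of the training graph. We settle this question by finding the minimax risk, up to constants, when the two noises have different levels. Consider a training graph of degree scale $\Delta$, at least polylogarithmic in $n$, and a signal of regularity $r$. Training noise alone costs $(\Delta\ell^4)^{-r/2}$, where $\ell$ is an explicit logarithm. No estimator avoids this cost, even if it knows the kernel and the exact kernel values at the test node. The resolution limit therefore lies a factor $\ell^2$ below the bulk edge $\Delta^{-1/2}$. A triangular variant of Graphical Kernel Ridge Regression reaches it. The same estimator predicts the label of a hub consistently from a training graph of bounded average degree.

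## 1 Introduction

In *node regression*, labels $\boldsymbol y=(y_1,\dots,y_n)$ are observed on $n$ nodes of a graph, and the signal at node $n+1$ must be predicted. In a Latent Position Model (LPM) [10] with a Positive Semi Definite (PSD) kernel, the adjacency matrix is an unbiased, noisy copy of a kernel matrix. Two blocks of it matter:

- the **training matrix** $\mathbf A_n$, a noisy copy of $\mathbf K_n=[k(\boldsymbol x_i,\boldsymbol x_j)]_{i,j\le n}$;
- the **test vector** $\boldsymbol a_{n+1}$, a noisy copy of $\boldsymbol k_{n+1}=[k(\boldsymbol x_i,\boldsymbol x_{n+1})]_{i\le n}$.

Gjorgjevski, Keriven, Barthelmé and De Castro [7] substitute both into Kernel Ridge Regression (KRR). This gives **Graphical Kernel Ridge Regression (GKRR)**,

$$\hat g_\lambda=\tfrac1n\boldsymbol a_{n+1}^t(\bar{\mathbf A}_n+\lambda\mathbf I)^{-1}\boldsymbol y,\qquad \bar{\mathbf A}_n=\tfrac1n\mathbf A_n. \tag{1}$$

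For regularity $1\le r\le2$ they prove the rate $n^{-r/(r+4)}$. For an oracle version that uses $(\mathbf K_n,\boldsymbol a_{n+1})$, they prove the rate $n^{-r/(r+2)}$ and a lower bound on the variance. They leave the minimax rate open. They also suggest a reason why the fast rates of KRR should be lost: eigenvalues of $\bar{\mathbf K}_n=\mathbf K_n/n$ below $n^{-1/2}$ are buried in the bulk of $\bar{\mathbf A}_n$.

Their lower bound comes from the test vector, whereas this explanation concerns the training matrix. Testing the explanation requires the *opposite oracle*, which sees $(\mathbf A_n,\boldsymbol k_{n+1})$. This oracle is the limiting case of a natural problem: prediction at a **hub**, a node with many more edges than the labelled ones. We therefore give the training nodes a degree scale $\Delta$, and the test node its own degree scale $D\le\infty$.

The results are the following.

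1. **Training noise is an obstruction for every estimator** (Theorem 4.3). It forces a risk of order $(\Delta\ell^4)^{-r/2}$, with $\ell$ defined in (4), even when $D=\infty$. For a dense graph and fast eigenvalue decay, this is $(n\log^4n)^{-r/2}$, which is polynomially slower than KRR.
2. **Part of the spectrum inside the bulk is usable** (Theorem 4.2). An explicit estimator attains this bound, by exploiting eigenvalues down to $\Delta^{-1/2}/\ell^2$. It is consistent at hubs even when $\Delta$ is bounded.
3. **The minimax risk is determined for every $D$** (Theorem 4.1), with no logarithmic gap, on the whole range $1\le r\le2$ of [7].

## 2 Background on LPMs

Spectral embeddings of LPMs give consistent vertex classifiers [23] and extend to new nodes [16, 22]. Eigenvector expansions for kernels of infinite rank are obtained in [21]. These works use eigenvalues that stand out from the noise. Below the bulk edge, individual eigenvectors decorrelate from the signal [2], but this fact does not constrain estimators that also use the labels. Local averaging in LPMs is studied in [8]. Inverse problems with a noisy operator are treated in [11], in a known basis; here the latent positions hide the basis. To our knowledge, none of these works gives a minimax lower bound for prediction that is caused by the training graph alone.

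The positions $\boldsymbol x_1,\dots,\boldsymbol x_{n+1}$ are unobserved and i.i.d., with law $\rho$ on a compact set $\mathcal Q$ of any finite dimension. The kernel $k:\mathcal Q^2\to[0,1]$ is continuous and PSD. We say that $a$ observes $\kappa\in[0,1]$ with **precision** $w$ if

$$wa\sim\mathrm{Bernoulli}(w\kappa)\ \ (0<w\le1),\qquad wa\sim\mathrm{Binomial}(w,\kappa)\ \ (w\in\mathbb N),\qquad a=\kappa\ \ (w=\infty).$$

In each case $\mathbb Ea=\kappa$ and $\operatorname{Var}a\le1/w$.

Given the positions, the entries $a_{ij}=a_{ji}$, $i<j$, are independent observations of $k(\boldsymbol x_i,\boldsymbol x_j)$. Their precision is $\Delta/n$ in the training matrix and $D/n$ in the test vector. Both $\Delta$ and $D$ are known.

For $\Delta,D\le n$, this is a graph with expected degrees of order at most $\Delta$ and $D$. The model of [7] has $\Delta=D=n$, and their oracle has $\Delta=\infty$, $D=n$. The diagonal is never observed. We set $a_{ii}=0$ and, unlike [7], do not require $k(\boldsymbol x,\boldsymbol x)=1$.

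## 3 Nonparametric regression

The labels are $y_i=f(\boldsymbol x_i)+\epsilon_i$. The $\epsilon_i$ are i.i.d., centred, of variance at most $\sigma^2$, and independent of the positions and edges.

### 3.1 Learning with kernels

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_{\boldsymbol x}=k(\boldsymbol x,\cdot)$. The operator $Th=\int h(\boldsymbol x)k_{\boldsymbol x}\,d\rho(\boldsymbol x)$ acts on $L^2(\rho)$ and on $\mathcal H$. It has the same positive eigenvalues $t_1\ge t_2\ge\cdots$ on both, and $\sum_jt_j\le1$. Let $\phi_j$ be the $L^2$-orthonormal eigenfunctions.

We write $\|\cdot\|$ for the $L^2(\rho)$ norm of a function, so that $\|h\|^2=(h,Th)_{\mathcal H}$. For matrices it denotes the operator norm. For any bounded function $\Omega$,

$$\mathbb E\|\Omega(T)k_{\boldsymbol x}\|_{\mathcal H}^2=\sum_jt_j\Omega(t_j)^2,\qquad \mathbb E\|\Omega(T)k_{\boldsymbol x}\|^2=\sum_jt_j^2\Omega(t_j)^2. \tag{2}$$

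Fix $r,b,B\ge1$ and $R,\sigma>0$. The class $\mathcal P$ consists of all models satisfying the **eigenvalue decay** and **source** conditions

$$t_j\le Bj^{-b},\qquad f\in\mathcal H_r(R)=\Big\{\sum_j\theta_j\phi_j:\ \sum_j\theta_j^2/t_j^r\le R^2\Big\}.$$

For $b=1$ the first condition holds for every kernel. In $\mathcal P$,

$$\sup|f|\le\|f\|_{\mathcal H}\le R,\qquad \mathcal N(\lambda):=\sum_j\frac{t_j}{t_j+\lambda}\lesssim\lambda^{-1/b}. \tag{3}$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(r,b,B,R,\sigma)$. No logarithms are hidden. Throughout, $n$ exceeds such a constant.

### 3.2 Kernel Ridge Regression

With exact kernel values and $r\le2$, KRR has squared bias at most of order $\lambda^r$ and variance at most of order $\lambda^{-1/b}/n$. This yields the **fast rate** $n^{-br/(br+1)}$ [3]. A noisy test vector adds a variance of order $1/(D\lambda^2)$; for $D=n$ this is [7, Proposition 1].

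Our results involve the ratio of these terms at the bulk edge $\lambda=\Delta^{-1/2}$. Define

$$V=\frac{\Delta^{1/(2b)}}n+\frac\Delta D,\qquad S=\frac{\Delta^{-r/2}}V,\qquad \ell=\log(e+S), \tag{4}$$

with $S=0$ when $\Delta=\infty$. Note that $S\le n$ for $\Delta\ge1$.

## 4 Node Regression

An estimator $\hat g$ is any measurable function of $(\mathbf A_n,\boldsymbol a_{n+1},\boldsymbol y)$. Its risk and the minimax risk are

$$\mathcal R^{\mathrm G}(\hat g)=\sup_{\mathcal P}\mathbb E\big(\hat g-f(\boldsymbol x_{n+1})\big)^2,\qquad \mathcal R^\star(n,\Delta,D)=\inf_{\hat g}\mathcal R^{\mathrm G}(\hat g),$$

where the expectation is over all the randomness.

### 4.1 Minimax rates

**Theorem 4.1** *Let $1\le r\le2$, $(\log n)^{2b}\le\Delta\le\infty$ and $1\le D\le\infty$. Then*

$$\mathcal R^\star(n,\Delta,D)\asymp n^{-\frac{br}{br+1}}+D^{-r/2}+\big(\Delta\,\ell^4\big)^{-r/2}. \tag{5}$$

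*For $D=\infty$, this holds for every $r\ge1$.*

In the dense model, the fast rate is attainable with any combination of noisy and exact blocks if $b(2-r)\le1$. If $b(2-r)>1$, the risks are as follows.

| Training matrix | Test vector | Minimax risk |
|---|---|---|
| $\mathbf K_n$ | $\boldsymbol k_{n+1}$ | $n^{-br/(br+1)}$ |
| $\mathbf A_n$ | $\boldsymbol k_{n+1}$ | $(n\log^4n)^{-r/2}$ |
| $\mathbf K_n$ or $\mathbf A_n$ | $\boldsymbol a_{n+1}$ | $n^{-r/2}$ |

When $n$ is large relative to $\Delta$, the value of extra edges at the test node has three phases. The risk falls like $D^{-r/2}$ until $D=\Delta$. It then stays flat until $D=\Delta^{1+r/2}$. After that it falls again, logarithmically, until the sample size becomes the limit.

The third term of (5) is the main subject of this paper. Sections 4.2 and 4.3 prove its upper and lower bounds. Section 4.4 adds the standard arguments that cover the remaining cases.

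### 4.2 Triangular Graphical Kernel Ridge

The estimator has parameters $L\in\mathbb N$ and $\tau>0$. Put $J=\lceil r/2\rceil L$, $m=\lfloor n/(J+1)\rfloor$ and $\gamma=1/(m\tau)$. Make one pass over the labelled nodes:

$$z_i=y_i-\gamma\sum_{j<i}a_{ij}z_j,\qquad \hat g_{[N]}=\gamma\sum_{i\le N}a_{i,n+1}z_i. \tag{6}$$

Thus $\hat g_{[n]}$ is GKRR (1) with $\lambda=1/(n\gamma)$ and with $\mathbf A_n$ replaced by its strictly lower triangular part. The required inverse always exists.

Define the polynomial $P(s)=\sum_{j=0}^JP_js^j$ by

$$P(\cos^2\varphi)=\cos^2\varphi\,\Big(\frac{\sin L\varphi}{L\sin\varphi}\Big)^{2\lceil r/2\rceil}.$$

The ratio $\sin L\varphi/\sin\varphi$ is a Chebyshev polynomial in $\cos\varphi$. By the three-term recurrence, its absolute coefficients sum to at most $3^L$. The bracket has modulus at most $\min\{1,1/(L|\sin\varphi|)\}$. Hence

$$P(1)=1,\qquad\sum_j|P_j|\le9^J,\qquad 0\le P(s)\le s\,[L^2(1-s)]^{-r/2}\ \text{ on }[0,1). \tag{7}$$

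Set

$$\hat g^{\mathrm{id}}=\sum_{j=0}^JP_j\,\frac1m\sum_{N=jm}^{jm+m-1}\hat g_{[N]}.$$

Let $\hat g^\pi$ be the same estimator with the nodes visited in the order $\pi$. Let $\hat g^{\mathrm{sym}}$ be the average of $\hat g^\pi$ over all orders.

Recursion (6) is kernel stochastic gradient descent [4], whose triangular form appears in [17]. Triangular matrices are used for unbiased moment estimation in [13, 14], and self-avoiding paths for community detection in [12]. The combination through $P$ is a Chebyshev form of Richardson extrapolation [1, 6]. The key additional step is to show that averaging over orders acts like dividing the edge variance by $L$.

**Theorem 4.2** *Let $r\ge1$ and $\Delta\ge1$. There are constants $c,S_0$ such that, if $S\ge S_0$ and $L=\lceil c\ell\rceil$, then*

$$\mathcal R^{\mathrm G}(\hat g^{\mathrm{sym}})\lesssim(\Delta\ell^4)^{-r/2}\ \text{ for }\tau=\Delta^{-1/2},\qquad \mathcal R^{\mathrm G}(\hat g^{\mathrm{id}})\lesssim(\Delta\ell^3)^{-r/2}\ \text{ for }\tau=(L/\Delta)^{1/2}.$$

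*The entries need only be conditionally independent and unbiased, with variances at most $n/\Delta$ and $n/D$.*

We first analyse a single pass at an arbitrary noise level.

**Lemma 1** *Let the training entries be $k(\boldsymbol x_i,\boldsymbol x_j)+e_{ij}$, where the $e_{ij}$ are conditionally independent and centred, with variance at most $v$. Assume*

$$m\ge1,\qquad\gamma\le1,\qquad\gamma\,\mathcal N\big(1/(n\gamma)\big)\le\tfrac14. \tag{8}$$

*There is a deterministic function $\bar f$, not depending on the law of the $e_{ij}$, such that $\|\bar f-f\|^2\lesssim(\tau/L^2)^r$ and*

$$\mathbb E\big(\hat g^{\mathrm{id}}-\bar f(\boldsymbol x_{n+1})\big)^2\le C^L\exp\Big(\frac{CL^2v}{n\tau^2}\Big)\Big(\frac{\tau^{-1/b}}n+\frac1{D\tau^2}\Big).$$

*Proof.* Let $h_N=\gamma\sum_{i\le N}z_ik_{\boldsymbol x_i}$ and $d_N=f-h_N$. Let $\mathcal F_i$ be generated by the positions, labels and mutual entries of the first $i$ nodes. By (6),

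$$z_i=d_{i-1}(\boldsymbol x_i)+\epsilon_i-\gamma\sum_{j<i}e_{ij}z_j. \tag{9}$$

Given $\mathcal F_{i-1}$ and $\boldsymbol x_i$, the variables $\epsilon_i$ and $(e_{ij})_{j<i}$ are independent and centred. So $\zeta_i=z_ik_{\boldsymbol x_i}-Td_{i-1}$ are martingale differences, and

$$d_N=(I-\gamma T)^Nf-\gamma\sum_{i\le N}(I-\gamma T)^{N-i}\zeta_i. \tag{10}$$

*Bias.* Let $\bar h_j=m^{-1}\sum_{N=jm}^{jm+m-1}h_N$ and $\bar f=\sum_jP_j\,\mathbb E\bar h_j$. By (10) and $P(1)=1$,

$$f-\bar f=\Big(\frac1m\sum_{N=0}^{m-1}(I-\gamma T)^N\Big)P\big((I-\gamma T)^m\big)f.$$

The first factor is a contraction, and $(1-\gamma t)^m\le e^{-t/\tau}$. Then (7) gives

$$\|f-\bar f\|\le RL^{-r}\sup_{t>0}\frac{t^{r/2}e^{-t/\tau}}{(1-e^{-t/\tau})^{r/2}}\lesssim(\tau/L^2)^{r/2}.$$

*Residuals.* Let $Z_i=\max_{j\le i}\operatorname{ess\,sup}\mathbb E[z_j^2\mid\boldsymbol x_j]$, which is finite by induction. We have $\gamma^2\sum_{l<n}t(1-\gamma t)^{2l}\le\gamma\min(1,n\gamma t)$. So (2), (8) and (10) give

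$$\mathbb E\|d_{i-1}\|_{\mathcal H}^2\le R^2+2\gamma\,\mathcal N\big(1/(n\gamma)\big)Z_i\le R^2+Z_i/2.$$

Insert $|d_{i-1}(\boldsymbol x_i)|\le\|d_{i-1}\|_{\mathcal H}$ in (9), and use that $\boldsymbol x_i$ is independent of $\mathcal F_{i-1}$. This yields

$$Z_i\le R^2+\sigma^2+Z_i/2+\gamma^2v\sum_{j<i}Z_j.$$

Since $n/m\lesssim L$, the discrete Grönwall inequality gives

$$Z_n\le2(R^2+\sigma^2)e^{2n\gamma^2v}\lesssim\exp\big(CL^2v/(n\tau^2)\big).$$

*Variance.* By (10), $\bar h_j-\mathbb E\bar h_j=\gamma\sum_i\Omega_i(T)\zeta_i$. Here $\Omega_i(t)$ is $1/m$ times a sum of at most $m$ distinct powers of $1-\gamma t$. Thus $0\le\Omega_i(t)\le\min(1,\tau/t)$, and (2) gives

$$\mathbb E\|\bar h_j-\mathbb E\bar h_j\|^2\le n\gamma^2Z_n\sum_l\min(t_l,\tau)^2\le2\Big(\frac nm\Big)^2Z_n\frac{\mathcal N(\tau)}n.$$

The $j$-th block average of the $\hat g_{[N]}$ differs from $\bar h_j(\boldsymbol x_{n+1})$ only through the test noise. This difference has second moment at most $\gamma^2\cdot nZ_n\cdot n/D=(n/m)^2Z_n/(D\tau^2)$. Minkowski's inequality, (3) and (7) finish the proof. ∎

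*Proof of Theorem 4.2.* For both choices of $\tau$ we have $\tau\ge\Delta^{-1/2}$, so the last factor in Lemma 1 is at most $V$. Also $1\le\Delta^{(1+1/b)/2}\le n/S$. It follows that $J/n$, $\gamma$ and $\gamma\mathcal N(1/(n\gamma))$ are all $\lesssim L^2/S$. Hence (8) holds when $S_0$ is large.

For $\hat g^{\mathrm{id}}$, apply Lemma 1 with $v=n/\Delta$ and $\tau^2=L/\Delta$. The risk is $\lesssim(\Delta L^3)^{-r/2}+C^LV$.

For $\hat g^{\mathrm{sym}}$, condition on the positions, the labels and the test vector. Unrolling (6) writes $\hat g^\pi$ as a sum over paths that increase in the order $\pi$. Substituting $a_{ij}=k(\boldsymbol x_i,\boldsymbol x_j)+e_{ij}$ gives

$$\hat g^\pi-\bar f(\boldsymbol x_{n+1})=\sum_Fc_F^\pi\,e_F,\qquad e_F=\prod_{ij\in F}e_{ij}.$$

Here $F$ ranges over sets of training pairs, and the $e_F$ are conditionally orthogonal.

The coefficient $c_F^\pi$ vanishes unless $F$ is contained in a $\pi$-increasing path. Suppose $F$ consists of $u$ disjoint paths. Each must then be monotone in $\pi$, and they cannot interleave. For uniform $\pi$, this has probability

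$$\frac{2^uu!}{(|F|+u)!}\le\frac{2^{|F|}}{|F|!}\le e^{2L}L^{-|F|}.$$

Applying Cauchy–Schwarz to each average $\mathbb E_\pi c_F^\pi$,

$$\mathbb E\big(\hat g^{\mathrm{sym}}-\bar f(\boldsymbol x_{n+1})\big)^2\le e^{2L}\,\mathbb E_\pi\sum_FL^{-|F|}\,\mathbb E\big[(c_F^\pi e_F)^2\big].$$

The inner sum is exactly the quantity bounded in Lemma 1, with each $e_{ij}$ replaced by $e_{ij}/\sqrt L$. Take $v=n/(L\Delta)$ and $\tau^2=1/\Delta$ in that lemma. The risk of $\hat g^{\mathrm{sym}}$ is then $\lesssim(\Delta L^4)^{-r/2}+C^LV$.

Finally, choose $c$ so small that $C^L\lesssim S^{1/2}$. Then $C^LV\lesssim\Delta^{-r/2}S^{-1/2}\lesssim(\Delta\ell^4)^{-r/2}$. ∎

One pass takes time linear in the number of nodes and edges. For $\tau=\Delta^{-1/2}$, Lemma 1 bounds its variance by $e^{C\ell^2}V$. So $e^{O(\ell^2)}$ independent random orders can replace the average over all orders.

### 4.3 Lower bound from the training graph

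**Theorem 4.3** *Let $r\ge1$ and $(\log n)^{2b}\le\Delta\le n^{2b}$. For every $1\le D\le\infty$,*

$$\mathcal R^\star(n,\Delta,D)\gtrsim(\Delta\ell^4)^{-r/2}.$$

*This holds with Gaussian label noise, even if $k$, $\rho$ and $\boldsymbol x_{n+1}$ are revealed.*

The data can be far from pure noise under both of the hypotheses that we compare, so we cannot compare each with a null model. Instead, we pass to Gaussian edge noise and approximate the posterior law of the positions by a Gaussian law. Its covariance is holomorphic in the kernel eigenvalue, which allows moment matching in the manner of [14, 25].

The first step is a "less noisy" channel comparison. It uses the concavity criterion of [5]; see [19] for related comparisons on graphs. We write TV for total variation distance and KL for Kullback–Leibler divergence.

**Lemma 2** *Let $\xi\in\mathbb R$, $Z$, and finitely many $\kappa_e\in[\frac14,\frac34]$ be jointly distributed. Given all of them, let $a_e$ be independent observations of $\kappa_e$ with precision $w_e$, and let $g_e\sim N(\kappa_e,1/(8w_e))$ be independent. Suppose that, for some $\eta>0$, the laws of $(\xi,Z,\boldsymbol g)$ and $(\xi+\eta,Z,\boldsymbol g)$ are within $\frac12$ in TV. Then every function $\hat g$ of $(Z,\boldsymbol a)$ satisfies $\mathbb E(\hat g-\xi)^2\ge\eta^2/50$.*

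*Proof.* Let $H$ be an independent fair bit and $Z'=(\xi+H\eta,Z)$. We claim the mutual information inequality

$$I(H;Z',\boldsymbol a)\le I(H;Z',\boldsymbol g). \tag{11}$$

Coordinates with $w_e=\infty$ agree on both sides. A binomial observation can be split into its Bernoulli trials, and the mean of the corresponding Gaussians is sufficient for them. So assume $w_e\le1$. Exchange one coordinate at a time, conditioning on $Z'$ and on the other coordinates. It remains to treat a single observation and a bit $H$ with arbitrary $\mathbb P(H=1)=\omega$.

Let $p_0,p_1$ be the densities of the observation given $H$, and let $p_\omega$ be their mixture. As a function of $\omega$, the information vanishes at $0$ and $1$. Its second derivative is $-\int(p_1-p_0)^2/p_\omega$. Let $\delta$ be the difference of the two conditional means of $\kappa$, and let $\bar\kappa$ be its mean under the mixture.

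For the Bernoulli observation, the integral equals $w\delta^2/[\bar\kappa(1-w\bar\kappa)]\le\frac{16}3w\delta^2$. For the Gaussian observation, Cauchy–Schwarz bounds it below by $\delta^2/\operatorname{Var}g\ge\delta^2/(\frac1{8w}+\frac1{16})\ge\frac{16}3w\delta^2$. So the Gaussian information minus the Bernoulli information is concave and vanishes at both endpoints. This proves (11).

For two equally likely laws, $\mathrm{TV}^2/2\le I\le\mathrm{TV}\cdot\log2$. Hence the laws of $(\xi,Z,\boldsymbol a)$ and $(\xi+\eta,Z,\boldsymbol a)$ are within $\sqrt{\log2}<0.84$. The events $|\hat g-\xi|<\eta/2$ and $|\hat g-\xi-\eta|<\eta/2$ are disjoint, so the first has probability at most $0.92$. ∎

*Proof of Theorem 4.3.*

**Step 1: the model.** We fix a large constant $C_1$ first, and then a small constant $\beta\le1/240$. Put

$$K=\lceil C_1\ell\rceil,\quad q=6+\lfloor\Delta^{1/(2b)}/K\rfloor,\quad p=Kq,\quad\tau=\beta\Delta^{-1/2},\quad\lambda=\frac\tau{4K^2}.$$

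Since $\ell\lesssim\log n\le\Delta^{1/(2b)}$, we have $\Delta^{1/(2b)}\le p\le C\Delta^{1/(2b)}$, with $C$ independent of $\beta$. In particular $p\le C\min(n,\sqrt\Delta)$.

Split $\boldsymbol x\in\mathbb R^p$ into blocks $\boldsymbol x^1,\dots,\boldsymbol x^K\in\mathbb R^q$. Let $\mathbf M$ be the diagonal matrix equal to $\mu_\alpha=\lambda(2\alpha-1)^2\le\tau$ on block $\alpha$. Let $\rho$ be $N(0,\mathbf I_p)$ conditioned on $|\boldsymbol x|^2\le1/(4\tau)$. Take $\epsilon_i\sim N(0,\sigma^2)$ and

$$k(\boldsymbol x,\boldsymbol z)=\tfrac12+\boldsymbol x^t\mathbf M\boldsymbol z\in[\tfrac14,\tfrac34],\qquad f(\boldsymbol x)=\boldsymbol\theta^t\boldsymbol x.$$

The blocks $\boldsymbol\theta^\alpha$ are independent and uniform on the sphere of radius $\varrho=R(\lambda/2)^{r/2}$.

The Gaussian mass removed by the conditioning is at most $2^{p/2}e^{-1/(16\tau)}$. Since $\sqrt\Delta\ge\log n$, this is at most $0.01/(n+1)$ for small $\beta$. Under $\rho$, the coordinates are therefore centred and orthogonal, with a common variance $\varsigma\in[\frac12,1]$.

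The eigenvalues of $T$ are $\frac12$ and the numbers $\varsigma\mu_\alpha$, each with multiplicity $q$. For small $\beta$ we have $\tau\le(p+1)^{-b}$, so $t_j\le j^{-b}$. Moreover

$$\|f\|_{\mathcal H_r}^2=\varsigma^{1-r}\varrho^2\lambda^{-r}\sum_\alpha(2\alpha-1)^{-2r}\le R^2.$$

So every one of these models lies in $\mathcal P$. From now on write $\boldsymbol x=\boldsymbol x_{n+1}$. The target is

$$\xi=f(\boldsymbol x)=\sum_\alpha\nu_\alpha,\qquad\nu_\alpha=(\boldsymbol\theta^\alpha)^t\boldsymbol x^\alpha.$$

**Step 2: a shift with vanishing moments.** For $1\le\alpha\le K$, define

$$h_\alpha=\frac\varrho{10}\,\frac{(-1)^{\alpha-1}}{2\alpha-1}\,\binom{2K-1}{K-1+\alpha}\Big/\binom{2K-1}{K}.$$

A finite difference of order $2K-1$ annihilates polynomials of lower degree. Hence $\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}j(2j-2K+1)^{2l-1}=0$ for $1\le l\le K-1$. In this sum the terms $j$ and $2K-1-j$ are equal. Also, the $h_\alpha$ alternate in sign and decrease in modulus. Therefore

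$$\sum_\alpha h_\alpha\mu_\alpha^l=0\ \ (1\le l\le K-1),\qquad\eta:=\sum_\alpha h_\alpha\ge\frac\varrho{15},\qquad\sum_\alpha h_\alpha^2\le\frac{\pi^2\varrho^2}{800}. \tag{12}$$

Given $\boldsymbol x$, the $\nu_\alpha$ are independent, with densities proportional to $\big(1-\nu^2/(\varrho^2|\boldsymbol x^\alpha|^2)\big)_+^{(q-3)/2}$. A beta integral gives their Fisher information for translation:

$$I_\alpha=\frac{(q-2)(q-3)}{(q-5)\,\varrho^2|\boldsymbol x^\alpha|^2}.$$

The squared $L^2$ distance between the square roots of the densities of $\boldsymbol\nu$ and $\boldsymbol\nu+\boldsymbol h$ is at most $\frac14\sum_\alpha h_\alpha^2I_\alpha$. That distance dominates TV. For standard Gaussian $\boldsymbol x$ we have $\mathbb E|\boldsymbol x^\alpha|^{-2}=1/(q-2)$, so $\mathbb EI_\alpha\le3/\varrho^2$ and

$$\mathbb E_{\boldsymbol x}\,\mathrm{TV}\big(\mathrm{Law}(\boldsymbol\nu\mid\boldsymbol x),\ \mathrm{Law}(\boldsymbol\nu+\boldsymbol h\mid\boldsymbol x)\big)\le0.1. \tag{13}$$

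**Step 3: the Gaussian experiment.** Since $\eta^2\gtrsim(\Delta\ell^4)^{-r/2}$, it suffices to verify the hypothesis of Lemma 2 with $Z=(\boldsymbol x,\boldsymbol y)$. In the Gaussian experiment, replace $\rho$ by $N(0,\mathbf I_p)$. This changes each of the two laws by at most $0.01$ in TV.

Let $\mathbf X\in\mathbb R^{n\times p}$ have the training positions as rows. Centre and rescale the observations, and add noisy diagonal entries, which can only increase TV. The data become $\boldsymbol x$ and

$$\mathbf Y=\tfrac1n\mathbf X\boldsymbol\Sigma\mathbf X^t+\tfrac1{\sqrt n}\mathbf W,\qquad\boldsymbol u=\mathbf X\mathbf M\boldsymbol x+\sqrt v\,\boldsymbol w,\qquad\boldsymbol y=\mathbf X\boldsymbol\theta+\boldsymbol\epsilon.$$

Here $\boldsymbol\Sigma=\sqrt{8\Delta}\,\mathbf M$ has diagonal values $s_\alpha\le3\beta$, and $v=n/(8D)$, which is zero if $D=\infty$. The vector $\boldsymbol w$ is standard Gaussian. The symmetric matrix $\mathbf W$ has density proportional to $e^{-\|\mathbf W\|_F^2/4}$.

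Let $\mathbb P$ be the joint law of $\boldsymbol\theta$ and the data. With probability at least $0.99$, we have $\|\mathbf W\|\le2.5\sqrt n$ and $\|\mathbf X\|^2\le Cn$. So for small $\beta$, the event $\mathcal E=\{\|\mathbf Y\|\le3\}$ has probability at least $0.99$.

**Step 4: a Gaussian approximation of the posterior.** We use a device familiar from spherical integrals [9]. Fix $\mathbf Y$ in $\mathcal E$, with eigenvalues $\upsilon_i$. For complex $|s|\le1/20$, consider the equations

$$F_i(s)=\frac1{1+s^2\psi(s)-s\upsilon_i},\qquad\psi(s)=\frac1n\sum_iF_i(s).$$

If $|\psi-1|\le\frac12$, then $|s^2\psi-s\upsilon_i|<\frac16$. The map defining $\psi$ therefore sends this disc into itself, with derivative of modulus below $1/100$. Its iterates from $\psi=1$ converge uniformly in $s$. The resulting $F_i$ are holomorphic, real for real $s$, and satisfy

$$|F_i(s)-1|\le\tfrac15. \tag{14}$$

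Let $\mathbf G=\boldsymbol\Sigma^{1/2}\mathbf X^t\mathbf X\boldsymbol\Sigma^{1/2}$. The posterior law $\Lambda$ of $\mathbf X$ given $\mathbf Y$ has density proportional to

$$\exp\Big(-\tfrac12\|\mathbf X\|_F^2+\tfrac12\operatorname{tr}(\mathbf Y\mathbf X\boldsymbol\Sigma\mathbf X^t)-\tfrac1{4n}\|\mathbf G\|_F^2\Big).$$

Let $\Gamma$ be the law under which the columns of $\mathbf X$ are independent centred Gaussians, those of block $\alpha$ having covariance $\big[(1+s_\alpha^2\psi(s_\alpha))\mathbf I-s_\alpha\mathbf Y\big]^{-1}$. This matrix has eigenvalues $F_i(s_\alpha)$. So $\mathbb E_\Gamma\mathbf G$ is diagonal, with entries $ns_\alpha\psi(s_\alpha)$. Completing the square in $\mathbf G$ shows that

$$\frac{d\Lambda}{d\Gamma}=\frac{e^{-\Phi}}{\mathbb E_\Gamma e^{-\Phi}},\qquad\Phi=\frac1{4n}\|\mathbf G-\mathbb E_\Gamma\mathbf G\|_F^2\ge0.$$

Under $\Gamma$, each of the $p^2$ entries of $\mathbf G$ has variance at most $2n(6/5)^2$. Jensen's inequality gives

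$$\mathrm{KL}(\Lambda\|\Gamma)\le-\log\mathbb E_\Gamma e^{-\Phi}\le\mathbb E_\Gamma\Phi\le p^2. \tag{15}$$

**Step 5: the labels barely see the difference.** The bound (15) is large, but the labels probe $\mathbf X$ only in one weak, random direction.

Let $\Lambda_{\boldsymbol u}$ and $\Gamma_{\boldsymbol u}$ be the two laws of $\mathbf X$ conditioned further on $\boldsymbol u$, for the given $\boldsymbol x$. By the chain rule and (15), the $\mathbb P$-average over $\boldsymbol u$ of $\mathrm{KL}(\Lambda_{\boldsymbol u}\|\Gamma_{\boldsymbol u})$ is at most $p^2$.

The law $\Gamma_{\boldsymbol u}$ is Gaussian, possibly degenerate, with covariance at most $\frac65\mathbf I$. Talagrand's transportation inequality [20] therefore provides a coupling of $\mathbf X\sim\Lambda_{\boldsymbol u}$ and $\mathbf X'\sim\Gamma_{\boldsymbol u}$ with

$$\mathbb E\|\mathbf X-\mathbf X'\|_F^2\le\tfrac{12}5\,\mathrm{KL}(\Lambda_{\boldsymbol u}\|\Gamma_{\boldsymbol u}).$$

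This coupling does not depend on $\boldsymbol\theta$.

Define $\mathbb Q$ from $\mathbb P$ by generating the labels, on $\mathcal E$, as $\boldsymbol y=\mathbf X'\boldsymbol\theta+\boldsymbol\epsilon$. We have $\mathbb E\boldsymbol\theta\boldsymbol\theta^t=\varrho^2\mathbf I/q$. By convexity of KL,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\mathbb E\big[\mathbf 1_{\mathcal E}|(\mathbf X-\mathbf X')\boldsymbol\theta|^2\big]}{2\sigma^2}\le\frac{6\varrho^2p^2}{5q\sigma^2}\le C\lambda Kp\le C\tau p\le C\beta.$$

Here we used $\lambda^r\le\lambda$, and the constants do not depend on $\beta$. For small $\beta$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le0.05$.

**Step 6: the shift is invisible under $\mathbb Q$.** Work on $\mathcal E$, in an eigenbasis of $\mathbf Y$. In this basis the rows of $\mathbf X$ are independent under $\Gamma$. Put

$$A_i=\sigma^2+\varrho^2\sum_\alpha F_i(s_\alpha),\qquad U_i=v+\sum_\alpha\mu_\alpha^2|\boldsymbol x^\alpha|^2F_i(s_\alpha),\qquad c_i(\boldsymbol\nu)=\sum_\alpha\mu_\alpha F_i(s_\alpha)\nu_\alpha.$$

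Under $\mathbb Q$, given $(\boldsymbol\theta,\boldsymbol x,\mathbf Y,\boldsymbol u)$, the coordinates of $\boldsymbol y$ are independent, with laws

$$N\big(c_i(\boldsymbol\nu)u_i/U_i,\ A_i-c_i(\boldsymbol\nu)^2/U_i\big).$$

This product law depends on $\boldsymbol\theta$ only through $\boldsymbol\nu$; call it $Q_{\boldsymbol\nu}$. Its variances lie in $[\sigma^2,C]$, and $c_i(\boldsymbol\nu)^2\le A_iU_i\le CU_i$.

By (14), the $l$-th Taylor coefficient of $F_i$ has modulus at most $\frac65\,20^l$. By (12), the terms of order $l\le K-2$ contribute nothing to $c_i(\boldsymbol h)$. Since $20s_\alpha\le\frac14$,

$$|c_i(\boldsymbol h)|\le C\tau\varrho K4^{-K}\le C\tau\varrho\,2^{-K}.$$

Let $U=v+\sum_\alpha\mu_\alpha^2|\boldsymbol x^\alpha|^2$, so that $U_i\ge\frac45U$. For normal laws with variances in $[\sigma^2,C]$, KL is at most a constant times the sum of the squared differences of the means and of the variances. So whenever $\boldsymbol\nu$ and $\boldsymbol\nu+\boldsymbol h$ are both possible values,

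$$\mathrm{KL}(Q_{\boldsymbol\nu}\|Q_{\boldsymbol\nu+\boldsymbol h})\le C\tau^2\varrho^24^{-K}\Big(\frac{|\boldsymbol u|^2}{U^2}+\frac nU\Big). \tag{16}$$

We have $\mathbb E[|\boldsymbol u|^2\mid\boldsymbol x]=nU$. At least half of the blocks have $\mu_\alpha\ge\tau/4$, so the inverse moment of a chi-square variable gives $\mathbb E[1/U]\le\min\{1/v,\,C/(\tau^2p)\}$. The right side of (16) therefore has expectation at most

$$C4^{-K}\tau^r\min\{D\tau^2,\ n/p\}\le C4^{-K}S.$$

Here $C$ depends on neither $C_1$ nor $\beta$. Choose $C_1$ so that this is at most $0.005$, which corresponds to TV at most $0.05$.

Now compare $(\boldsymbol\nu,\text{data})$ with $(\boldsymbol\nu+\boldsymbol h,\text{data})$ under $\mathbb Q$. Use the same $(\boldsymbol x,\mathbf Y,\boldsymbol u)$ in both, and recall that $\boldsymbol\theta$ is independent of this triple. Couple the first components by (13). When they agree and $\mathcal E$ holds, couple the labels by (16). The coupling fails with probability at most $0.1+0.01+0.05$.

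Returning to $\mathbb P$ costs $0.1$, and restoring the truncation costs $0.02$. The total is below $\frac12$. Summing the coordinates maps $\boldsymbol\nu$ to $\xi$ and $\boldsymbol\nu+\boldsymbol h$ to $\xi+\eta$, so Lemma 2 applies. ∎

### 4.4 The remaining regimes

When $S$ is bounded, it is enough to discard the bulk. Let $\boldsymbol\Pi$ be the spectral projector of $\bar{\mathbf A}_n$ on $[\lambda,\infty)$, and let $\boldsymbol\Psi$ be the pseudo-inverse of $\bar{\mathbf A}_n\boldsymbol\Pi$. Let $\hat g^{\mathrm{cut}}$ be $\frac1n\boldsymbol a_{n+1}^t\boldsymbol\Psi\boldsymbol y$, clipped to $[-R,R]$.

**Proposition 1** *Let $1\le r\le2$, $\Delta\ge\log n$ and $\lambda=C\max\{n^{-b/(br+1)},\Delta^{-1/2},D^{-1/2}\}$, with $C$ large. Then $\mathcal R^{\mathrm G}(\hat g^{\mathrm{cut}})\lesssim\lambda^r$.*

*Proof.* Give $\mathbb R^n$ the norm $\|\boldsymbol v\|_n^2=\frac1n\sum v_i^2$, and let $\Xi h=(h(\boldsymbol x_i))_{i\le n}$. Then $\Xi\Xi^*=\bar{\mathbf K}_n$. Put $\hat T=\Xi^*\Xi$ and $\mathbf E=\bar{\mathbf A}_n-\bar{\mathbf K}_n$. Two known bounds each hold with probability at least $1-1/n$.

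- $\|\mathbf E\|\lesssim\Delta^{-1/2}+1/n$, and hence $\|\mathbf E\|\le\lambda/2$. This is [15, Theorem 5.2] for Bernoulli entries, and the sub-Gaussian bound [24, Corollary 4.4.8] for binomial entries.
- $T+\lambda\preceq2(\hat T+\lambda)$, which holds once $\lambda\ge C\log n/n$, by the operator Bernstein inequality [18].

By clipping, their failure contributes $O(1/n)$ to the risk, so assume both. Write $\|h\|_\lambda^2=(h,(\hat T+\lambda)h)_{\mathcal H}$, so that $\|h\|^2\le2\|h\|_\lambda^2$.

Let $\boldsymbol c=(\bar{\mathbf K}_n+\lambda)^{-1}\Xi f$. Then $f-\Xi^*\boldsymbol c=\lambda(\hat T+\lambda)^{-1}f$, and its image under $\Xi$ is $\lambda\boldsymbol c$. Hence

$$\lambda^2\|\boldsymbol c\|_n^2\le\|f-\Xi^*\boldsymbol c\|_\lambda^2\le2\lambda^2\big(f,(T+\lambda)^{-1}f\big)_{\mathcal H}\le2R^2\lambda^r.$$

Since $\boldsymbol y=(\bar{\mathbf A}_n+\lambda-\mathbf E)\boldsymbol c+\boldsymbol\epsilon$,

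$$\boldsymbol\delta:=\boldsymbol\Psi\boldsymbol y-\boldsymbol c=-(\mathbf I-\boldsymbol\Pi)\boldsymbol c+\boldsymbol\Psi(\lambda-\mathbf E)\boldsymbol c+\boldsymbol\Psi\boldsymbol\epsilon.$$

We have $\|\boldsymbol\Psi\|\le1/\lambda$, $\bar{\mathbf A}_n\boldsymbol\Psi=\boldsymbol\Pi$ and $\|\bar{\mathbf A}_n(\mathbf I-\boldsymbol\Pi)\|\le\lambda$. It follows that

$$\lambda\|\boldsymbol\delta\|_n+\|\bar{\mathbf K}_n\boldsymbol\delta\|_n\lesssim\Theta:=\lambda^{r/2}+\|\boldsymbol\Pi\boldsymbol\epsilon\|_n.$$

As $\|\Xi^*\boldsymbol\delta\|_\lambda^2=\|\bar{\mathbf K}_n\boldsymbol\delta\|_n^2+\lambda(\boldsymbol\delta,\bar{\mathbf K}_n\boldsymbol\delta)_n$, we get $\|f-\Xi^*\boldsymbol\Psi\boldsymbol y\|^2\lesssim\Theta^2$. The test noise adds at most $\|\boldsymbol\Psi\boldsymbol y\|_n^2/D\lesssim\Theta^2$.

By Weyl's inequality,

$$\operatorname{rank}\boldsymbol\Pi\le3\operatorname{tr}\hat T(\hat T+\lambda)^{-1}\le6\operatorname{tr}\hat T(T+\lambda)^{-1}.$$

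The last trace has mean $\mathcal N(\lambda)$. So the risk is $\lesssim\lambda^r+\mathcal N(\lambda)/n+1/n\lesssim\lambda^r$. ∎

**Proposition 2** *For $r\ge1$, $D\ge1$ and every $\Delta$, we have $\mathcal R^\star(n,\Delta,D)\gtrsim n^{-br/(br+1)}+D^{-r/2}+D^{-1}$.*

*Proof.* We use Le Cam's two-point bound three times, with $\rho$ uniform, Gaussian label noise and the training positions revealed.

First, take $\mathcal Q=\{1,\dots,p\}$ and $k(x,z)=p^{1-b}\mathbf 1_{x=z}$. Let $f(x)=\pm Rp^{-br/2}$ with independent random signs. Reveal $x_{n+1}$ and all the other signs. The two remaining hypotheses have average KL divergence $2nR^2p^{-br-1}/\sigma^2$. This is at most $\frac12$ for a suitable $p\asymp n^{1/(br+1)}$, which gives the first term.

Second, let $\tau=cD^{-1/2}$, $\mathcal Q=\{\pm1\}$, $k(x,z)=\frac12+\tau xz$ and $f(x)=R\tau^{r/2}x$. The hypotheses $x_{n+1}=\pm1$ have KL divergence $\lesssim D\tau^2$. This gives the second term.

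Third, take $\mathcal Q=\{\pm1\}^2$ and $\phi(\boldsymbol x)=x^{(1)}+\tau x^{(2)}$. Let $k(\boldsymbol x,\boldsymbol z)=\frac12+c\,\phi(\boldsymbol x)\phi(\boldsymbol z)$ and $f=c'\phi$, with $c,c'$ small. Flipping $x_{n+1}^{(2)}$ changes the target by $2c'\tau$, at KL cost $\lesssim D\tau^2$. This gives the third term. ∎

*Proof of Theorem 4.1.* The lower bound follows from Proposition 2 and Theorem 4.3. When $\Delta>n^{2b}$, the third term of (5) is dominated by the first.

For the upper bound, use Theorem 4.2 if $S\ge S_0$. If $S<S_0$, then $\ell\asymp1$, and Proposition 1 covers $r\le2$.

It remains to treat $S<S_0$, $D=\infty$ and $r>2$. Define $\Delta'<\Delta$ by $n(\Delta')^{-(r+1/b)/2}=S_0$. The training entries have variance at most $n/\Delta'$, so Theorem 4.2 applies with $\Delta'$. It gives a risk $\lesssim(\Delta')^{-r/2}\asymp n^{-br/(br+1)}$. ∎

### 4.5 Hubs in graphs of bounded degree

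Theorem 4.2 does not require the training degree to grow.

**Corollary 1** *Let $r\ge1$, and fix $\Delta\ge1$. Then $\mathcal R^\star(n,\Delta,D_n)\to0$ if and only if $D_n\to\infty$. For $\min(n,D)$ large,*

$$(\log n)^{-(b+2)r}\lesssim\mathcal R^\star(n,\Delta,D)\lesssim\big(\log\min(n,D)\big)^{-2r}.$$

*Proof.* Apply Theorem 4.2 with $\Delta$ replaced by $1$, so that $S\asymp\min(n,D)$. This gives the upper bound. Proposition 2 shows that $D_n\to\infty$ is necessary. The training graph can be simulated by deleting edges at random from one of degree scale $(\log n)^{2b}$. Theorem 4.3 at that scale gives the lower bound. ∎

The linear-time estimator $\hat g^{\mathrm{id}}$ is already consistent in this setting.

## 5 Discussion

The explanation proposed in [7] is correct at the level of polynomial rates, and it applies to all estimators. Under the hypotheses of Theorem 4.1, the fast rate is attainable exactly when $\min(\Delta,D)\gtrsim n^{2b/(br+1)}$. An exact test vector cannot compensate for a training graph below this threshold.

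The two noises nevertheless behave differently. Bounded test degree prevents consistency, while bounded training degree does not. For $r>2$ the difference is polynomial. An ordinary node, with $D=\Delta$, has minimax risk at least of order $1/\Delta$ by Proposition 2. A hub with $S\ge S_0$ has risk $O(\Delta^{-r/2})$ by Theorem 4.2.

The lower bounds are worst-case statements over $\mathcal P$. Their kernels depend on $(n,\Delta,D)$ and in general do not have unit diagonal, so a particular low-dimensional model may be easier. The estimators are tuned with knowledge of $r$ and $b$.

Three questions remain open:

- the exact rate when $\Delta<(\log n)^{2b}$;
- the rate for $r>2$ when $D$ is finite and $S$ is bounded;
- whether the factor $\ell^4$ can be reached in polynomial time, since one pass gives $\ell^3$ and our optimal estimator uses quasi-polynomially many passes.
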